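\documentclass{llncs}
\usepackage{amsmath,amsfonts}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\id{{\mathrm{id}}}
\def\re{\operatorname{Re}}
\def\etal{{\em et al.}}
\def\cal{\mathcal}
\begin{document}
\pagestyle{headings}
\title{Oscillations and Chaos in Tree Networks of\\ TCP Flows with a Unique Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Oscillations and Chaos in Tree Networks of TCP Flows}
\institute{}
\maketitle

\begin{abstract}
Graham, Robert and Verloop proved that the mean-field model of interacting TCP flows has exactly one equilibrium on a tree, when routes start at the root and loss rates are non-decreasing. It is shown that this result cannot be improved to convergence to equilibrium, even when the equilibrium is locally stable. The examples are trees of depth one, without delays, and exist for every decrease factor. Their loss rates are smooth, non-decreasing and additive along routes, but depend on the class of the connection. Three nodes suffice for any prescribed number of robust oscillating regimes, of small relative amplitude, and for a mixing time exponential in the number of connections. With more leaves, the mean throughputs simulate, to any accuracy, any Lipschitz vector field pointing into a ball, and they can be chaotic.
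\end{abstract}

\section{Introduction}
A TCP connection raises its throughput linearly until a packet is lost, and then multiplies it by a factor $r<1$. Losses become more frequent when the nodes of its route are more loaded. Each connection is thus subject to a negative feedback, and it is natural to expect a large population of connections to settle down. For deterministic rate equations in which a node sends the same signal to all its users, this was proved by Kelly \etal~\cite{KMT} with a Lyapunov function.

Graham and Robert~\cite{GR} introduced a stochastic model with several classes of permanent connections, each class having its own loss function. They identified its mean-field limit and described the equilibria of this limit by a finite-dimensional fixed point equation. Graham, Robert and Verloop~\cite{GRV} proved that this equation has a single solution on trees, on a linear network and on several rings. Their motivation was dynamical: a single solution was expected to give a single stable regime, and to exclude the switching between regimes known in loss networks, see Antunes \etal~\cite{AFRT}.

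For other mean-field models, a unique fixed point is known to be compatible with a limit cycle, see Bena\"\i m and Le Boudec~\cite{BLB} and Cho \etal~\cite{CLJ}. Rybko \etal~\cite{RSV} construct a queueing network with a periodic mean-field limit. For TCP, the examples that we know of use additional mechanisms: a buffer and a feedback delay in Baccelli \etal~\cite{BMR}, on-off sources with synchronized losses in Baccelli \etal~\cite{BCDM}, and queueing dynamics in Andrews and Slivkins~\cite{AS}. Tang \etal~\cite{TWLC} show that class-dependent congestion signals can create several equilibria. None of these works tells what the model of~\cite{GR} can do when its equilibrium is unique.

This paper shows that, on trees, uniqueness puts very little restriction on the dynamics. All the networks constructed are stars, i.e., trees of depth one, whose equilibrium is unique and locally stable. The factor $r\in(0,1)$ is arbitrary.
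\begin{itemize}
\item A star with three nodes and five classes can have any prescribed number of oscillating regimes. Each is observed from an open set of initial distributions. It lasts forever in the mean-field limit, and for a time $e^{cN}$ with $N$ connections per class (Theorem~\ref{th3}).
\item The mixing time of such a network is $e^{\Theta(N)}$. No network whose loss rates are bounded above and away from zero mixes more slowly (Corollary~\ref{cormix}).
\item On larger stars, an affine image of the mean throughputs can be made an approximate orbit of any Lipschitz vector field pointing into a ball (Theorem~\ref{thuniv}). In particular, the mean-field dynamics can be chaotic (Corollary~\ref{corchaos}).
\end{itemize}
The loss rates have the additive form (3.2) of~\cite{GR}, in which the contribution of a node depends on the class. The classes evolve on very different time scales, and the oscillations are small compared with the mean throughputs. Nothing is claimed for nodes that treat all classes alike, as in Equation~(4) of~\cite{GRV}.

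Section~\ref{secModel} describes the model and states the results. Section~\ref{secClass} studies the response of one class to a small variation of its loss rate. Section~\ref{secODE} deduces that stars can imitate a family of ordinary differential equations. Sections~\ref{secThree} and~\ref{secStar} construct the examples within this family. The main difficulty is that the mean throughputs do not satisfy a closed equation, while the approximation must hold on an unbounded time interval. It is overcome by a positivity property of the TCP process (Proposition~\ref{proppos}).

\section{The Model and the Main Results}\label{secModel}

\subsection*{Star networks}
The nodes are a root $\emptyset$ and leaves $0,1,\ldots,n$. There are $K=2n+3$ classes. Class $\emptyset$ uses only the root, and classes $j$ and $j'$ use the root and leaf $j$. Each class has $N$ connections. If $m_k(t)$ is the average throughput in class $k$, the load of node $j$ is
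\[
u_j(t)=\frac1K\sum_{k\text{ uses }j}m_k(t).
\]
All throughputs grow at the same rate $a>0$. A class $k$ throughput jumps from $w$ to $rw$ at rate $w\beta_k(u)$, where
\[
\beta_k(u)=\sum_{j\text{ used by }k}d_{jk}(u_j),
\]
and the functions $d_{jk}$ are positive, bounded, smooth, Lipschitz and non-decreasing on $\R_+$. Such a system is called a {\em star network}. The factor $r\in(0,1)$ is fixed throughout.

The value $N=\infty$ denotes the mean-field limit, in which $m_k(t)$ is the expected throughput of a class $k$ connection. For initial laws with a Gaussian moment, this nonlinear process exists, is unique and depends continuously on its initial condition, see~\cite[Theorem~4.2]{GR}. Its invariant distributions are called equilibria.

By~\cite[Theorem~1 and Proposition~3]{GRV}, there is exactly one equilibrium on any finite tree that carries one class from the root to each node, if the loss rates are continuous and non-decreasing. A star network is of this kind: attach a child to leaf $j$, let class $j'$ exit there, and let no loss rate depend on the new node. Hence {\em every star network has a unique equilibrium}.

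\subsection*{Initial conditions and long time intervals}
An initial condition is a vector $\nu=(\nu_k)$ of probability laws. The connections start independently, with law $\nu_k$ in class $k$. Neighborhoods refer to the distance
\[
\max_k\int e^{\sigma_kw^2}\,|\nu_k-\nu'_k|(dw),
\]
where the constants $\sigma_k>0$ depend on the network. The equilibrium is {\em locally stable} if all mean-field solutions starting in some neighborhood of it converge to it exponentially fast in total variation.

Consider a property indexed by $t\ge0$, which depends on the trajectory up to time $t$ plus a constant. It holds {\em persistently} from $\nu$ if
\begin{itemize}
\item for $N=\infty$, it holds for all $t\ge0$;
\item there is $c>0$ such that, for all large finite $N$, with probability at least $1-e^{-cN}$ it holds for all $t\le e^{cN}$.
\end{itemize}

\subsection*{The results}
\begin{theorem}\label{th3}
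For every $M\ge1$ there exist a star network with three nodes and five classes, whose unique equilibrium is locally stable, and non-empty open sets $O_1,\ldots,O_M$ of initial conditions such that, persistently from every $\nu\in O_i$,
\[
10i-1\le\sup_{[t,t+7]}m_\emptyset-\inf_{[t,t+7]}m_\emptyset\le10i+1.
\]
\end{theorem}
The numerical constants only reflect a choice of units. The regimes are not claimed to be exactly periodic.

For finite $N$, let $t_N$ be the first time at which the laws of the network, started from any two states, are within $1/2$ in total variation.

\begin{corollary}\label{cormix}
For the network of Theorem~\ref{th3} with $M=2$, one has $t_N\ge e^{cN}$ for some $c>0$ and all large $N$. On any topology, if the loss rates are bounded above and away from zero, then $t_N\le e^{CN}$ for some constant $C$.
\end{corollary}

\begin{theorem}\label{thuniv}
Let $V$ be a Lipschitz vector field on $\R^d$, with flow $(\phi_s)$, such that $V(\xi)\cdot\xi<0$ when $|\xi|=1$, and let $\theta>0$. There exist a star network whose unique equilibrium is locally stable, an affine function $\xi(t)\in\R^d$ of $(m_k(t))$, a time $T>0$, and a continuous family of initial conditions $\nu^{\xi_0}$, $|\xi_0|\le1$, with the following property. Persistently from every initial condition close enough to $\nu^{\xi_0}$,
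\[
|\xi(0)-\xi_0|\le\theta,\qquad|\xi(t)|\le1+\theta,\qquad
\sup_{0\le s\le1}|\xi(t+sT)-\phi_s(\xi(t))|\le\theta.
\]
\end{theorem}

\begin{corollary}\label{corchaos}
There exist a star network whose unique equilibrium is locally stable, an affine function $\xi(t)\in\R^3$ of $(m_k(t))$, a solid torus, and two disjoint compact subsets $D_{+1},D_{-1}$ of one of its cross-sections, with the following property. For every sequence $(s_i)\in\{-1,+1\}^{\mathbb N}$ there is a mean-field solution for which $\xi(t)$ winds around the torus forever and, on its $i$th turn, meets the cross-section only in $D_{s_i}$.
\end{corollary}

\section{The Response of One Class of Connections}\label{secClass}
In this section $a=1$, and $C$ denotes constants that may change from line to line. Write $\id(w)=w$ and
\[
{\cal J}f(w)=w\bigl(f(rw)-f(w)\bigr).
\]

\subsection*{The case of a single connection}
Estimates of the following kind are known, see Bardet \etal~\cite{BCGMZ}. A proof is given since variable loss rates are needed.

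\begin{lemma}\label{lemerg}
Let $W$ grow at rate $1$ and jump to $rW$ at rate $\beta(t)W$, where $\beta$ is predictable with values in $[\beta_-,\beta_+]\subset(0,\infty)$.
\begin{enumerate}
\item[(a)] For each integer $l\ge1$, $\E_wW(t)^l\le C_l(1+1/t)^l$.
\item[(b)] There are a time $T$ and an interval on which $\P_w(W(T)\in dy)\ge C^{-1}e^{-Cw}\,dy$, for all $w\ge0$.
\item[(c)] If $\beta$ is constant, the semigroup $(P_t)$ has an invariant law $\mu_*$, and there is $\kappa>0$ such that, for each integer $l\ge0$ and $|f(w)|\le(1+w)^l$,
\[
|P_tf(w)-\mu_*f|\le C_l\,e^{-\kappa t}\min(1+w,1+1/t)^l.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By Jensen's inequality, $z=(\E W^l)^{1/l}$ satisfies $z'\le1-(1-r)\beta_-z^2/l$. This gives (a).

Let $i\ge0$ be the least integer with $r^iw\le1$. The process is above $1$ before each of its first $i$ jumps. The probability of exactly $i$ jumps in $[0,1]$ is thus at least $\beta_-^ie^{-\beta_+(w+1)}/i!\ge C^{-1}e^{-Cw}$, and in that case $W(1)\le2$. From $w'\le2$, a single jump during $[0,T']$, at a time $s\in[1,T']$, leads to $rw'+T'-(1-r)s$. The density of this event in $s$ is bounded below, and the end point sweeps $[2+rT',T'-1]$. Taking $T'$ large proves (b).

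Statements (a) and (b) give Doeblin's condition, hence (c) for $l=0$. For $l\ge1$ and $t\le1$, use (a) and $W(t)\le w+1$. For $t\ge1$, apply the case $l=0$ to the bounded function $P_1f$.
\qed\end{proof}

From now on $(P_t)$ and $\mu_*$ correspond to $\beta=1$, with generator $\Omega f=f'+{\cal J}f$. If $f$ is $C^1$ and $f'$ has polynomial growth, then $\mu_*f'=-\mu_*{\cal J}f$. Consequently $\mu_*$ has a density $H$ that satisfies
\begin{equation}\label{balance}
H(w)=\int_w^{w/r}zH(z)\,dz.
\end{equation}
This density is positive on $(0,\infty)$. Indeed, $H(w)=0$ would force $H=0$ on $[w,\infty)$, whereas a connection can grow without loss for any length of time.

\subsection*{The response function}
Define
\[
h(t)=-\mu_*({\cal J}P_t\,\id),\qquad\hat h(s)=\int_0^\infty e^{-st}h(t)\,dt.
\]
One has $h(0)=1$. The functions $\Omega\,\id$ and $\Omega^2\id$ are polynomials and ${\cal J}$ vanishes on constants, so $h$, $h'$ and $h''$ are $O(e^{-\kappa t})$ by Lemma~\ref{lemerg}.

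\begin{proposition}\label{proppos}
If $\re s\ge0$, then $\re\hat h(s)>0$.
\end{proposition}
\begin{proof}
Let $\psi=\int_0^\infty e^{-st}(P_t\,\id-\mu_*\id)\,dt$. Conditioning on the first jump shows that $\psi$ is $C^1$ and that $s\psi-\Omega\psi=\id-\mu_*\id$. Hence $\psi$ is smooth, with derivatives of polynomial growth. For $\varphi=\psi'$ one has $\hat h(s)=-\mu_*{\cal J}\psi=\mu_*\varphi$ and
\begin{equation}\label{eqphi}
s\varphi(w)-\varphi'(w)+w\varphi(w)-rw\varphi(rw)+\int_{rw}^w\varphi(y)\,dy=1.
\end{equation}
Set
\[
Q_0=\int w|\varphi(w)|^2H(w)\,dw,\qquad Q_1=\int w|\varphi(rw)|^2H(w)\,dw.
\]
Invariance gives $\mu_*((|\varphi|^2)')=Q_0-Q_1$. Multiply~\eqref{eqphi} by $\bar\varphi H$, integrate and take real parts. Since $2|\varphi(w)\varphi(rw)|\le|\varphi(w)|^2+|\varphi(rw)|^2$,
\[
\re\hat h(s)\ge\frac{1-r}2(Q_0+Q_1)+Q_2,
\]
where, by~\eqref{balance},
\[
Q_2=\re\iiint_{rz<w<z,\ rw<y<w}\bar\varphi(w)\varphi(y)\,zH(z)\,dy\,dw\,dz.
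\]
The region $y>rz$ contributes $\frac12\int|\int_{rz}^z\varphi|^2zH(z)\,dz\ge0$. In the region $y<rz$, bound $|\varphi(w)\varphi(y)|$ by $\frac12|\varphi(w)|^2+\frac12|\varphi(y)|^2$.

For fixed $(w,z)$, the variable $y$ ranges over an interval of length $r(z-w)\le(1-r)w$, and $z\in(w,w/r)$. By~\eqref{balance}, the first term contributes at most $(1-r)Q_0/2$. For fixed $(y,z)$, the variable $w$ ranges over $(rz,y/r)$, of length at most $(1-r)y/r$, and $z\in(y/r,y/r^2)$. The second term therefore contributes at most
\[
\frac{1-r}2\int|\varphi(y)|^2\,\frac yr\,H(y/r)\,dy=\frac{r(1-r)}2\,Q_1.
\]
Altogether $\re\hat h(s)\ge(1-r)^2Q_1/2$. This is positive, because $\varphi$ is not identically zero by~\eqref{eqphi}.
\qed\end{proof}

\begin{corollary}\label{corinv}
\begin{enumerate}
\item[(a)] For every $g>0$, the function $1/(1+g\hat h)$ is the Laplace transform of a finite signed measure on $\R_+$.
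\item[(b)] There is a constant $C$ such that, if $\lambda>0$, $v$ is bounded and $Y(t)=\int_0^th(\lambda(t-s))v(s)\,ds$, then for almost every $t$,
\[
|\dot Y(t)-v(t)|\le C\lambda\sup_{s\le t}|Y(s)|.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The Paley--Wiener theorem~\cite[Chapter~2, Theorem~4.1]{GLS} states that, if $f\in L^1(\R_+)$ and $1+\hat f$ has no zero in $\re s\ge0$, then $1/(1+\hat f)-1$ is the Laplace transform of a function in $L^1(\R_+)$. Taking $f=gh$ gives (a). The theorem also applies to $f=h+h'$, for which $1+\hat f=(1+s)\hat h$. Therefore
\[
\frac1{\hat h(s)}-s=-\frac{h'(0)+\widehat{h'}(s)+\widehat{h''}(s)}{(1+s)\hat h(s)}
\]
is the Laplace transform of a finite signed measure. For $\lambda=1$, $v-\dot Y$ is the convolution of $Y$ with this measure. A change of time scale gives (b).
\qed\end{proof}

\subsection*{A class with a perturbed loss rate}
Consider $N\le\infty$ connections that jump at rate $(1+b(t))w$. The process $b$ is common to all of them. It is predictable and may depend on the rest of the network, and it is deterministic if $N=\infty$. Let $\mu_t$ be the empirical distribution of the throughputs, or their law if $N=\infty$. Put ${\cal V}(w)=e^{w^2/8}$ and $\|\nu\|=\int{\cal V}\,d|\nu|$.

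\begin{proposition}\label{proplin}
There are $C$ and $\delta_0>0$, depending only on $r$, such that if $|b|\le\delta\le\delta_0$ and the initial law satisfies $\|\nu-\mu_*\|\le\delta$, then persistently
\begin{equation}\label{lin}
\Bigl|\mu_t\id-\nu P_t\,\id+\int_0^th(t-s)b(s)\,ds\Bigr|\le C\delta^{5/4}.
\end{equation}
\end{proposition}
\begin{proof}
Let $N$ be finite with $p=\delta^8N\ge1$, and let $\|\cdot\|_p$ be the $L^p$ norm of random variables.

{\em Moments.} For $|b|\le1/2$ one has ${\cal V}'+(1+b){\cal J}{\cal V}\le C-{\cal V}$. Hence
\[
\exp(-CNe^{s-t})\prod_{i=1}^N\bigl(1+e^{s-t}{\cal V}(W_i(s))\bigr),\qquad0\le s\le t,
\]
is a supermartingale, and $\E\exp(N\mu_t(w^2)/8)\le e^{CN}$. By Jensen's inequality,
\begin{equation}\label{mom}
\E\exp\bigl(p'\mu_t(w^2)\bigr)\le e^{Cp'},\qquad0\le p'\le N/8,\quad t\ge0.
\end{equation}
In particular $\|\mu_t(w^2)\|_p\le C$.

{\em Fluctuations.} For bounded $f$, Dynkin's formula for $s\mapsto P_{t-s}f$ gives
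\begin{equation}\label{duh}
\mu_tf=\nu P_tf+\int_0^tb(s)\,\mu_s({\cal J}P_{t-s}f)\,ds+M_t^f.
\end{equation}
Suppose $|f|\le1$. Then $NM_t^f$ is a sum of $N$ independent centered bounded variables, coming from the initial state, plus a compensated sum of jumps. At time $s$ these jumps have size at most $Ce^{-\kappa(t-s)}$ and total rate at most $2N\mu_s\id$. Hoeffding's lemma and the exponential supermartingale show that, for $|\vartheta|\le1$,
\[
\E\exp\Bigl(2\vartheta NM_t^f-C\vartheta^2N\Bigl[1+\int_0^te^{-2\kappa(t-s)}\mu_s\id\,ds\Bigr]\Bigr)\le1.
\]
By the Cauchy--Schwarz inequality, Jensen's inequality in $s$, and~\eqref{mom}, it follows that $\E\exp(\vartheta NM_t^f)\le\exp(C\vartheta^2N)$ for small $|\vartheta|$. Take $\vartheta=\pm\delta^4$ and use $|M|^p\le\delta^{4p}\exp(\delta^4N|M|)$. This gives $\|M_t^f\|_p\le C\delta^4$.

{\em First order.} Equation~\eqref{duh} and Lemma~\ref{lemerg}(c) now yield $\|(\mu_t-\mu_*)f\|_p\le C\delta$ for $|f|\le1$. If $|g|\le(1+w)^{3/2}$, split $g$ at $1+w=\delta^{-1/2}$ and bound the upper part by the second moment. One obtains
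\begin{equation}\label{first}
\|(\mu_t-\mu_*)g\|_p\le C\delta^{1/4}.
\end{equation}

{\em Second order.} Apply~\eqref{duh} to $f=\min(\id,\delta^{-2})$, for which $\|M_t^f\|_p\le C\delta^2$. By Lemma~\ref{lemerg}(c) with $l=1$,
\[
|{\cal J}P_\tau f(w)|\le Ce^{-\kappa\tau}(1+1/\tau)^{1/2}(1+w)^{3/2}.
\]
The factor depending on $\tau$ is integrable. By~\eqref{first}, replacing $\mu_s$ with $\mu_*$ in~\eqref{duh} thus costs at most $C\delta^{5/4}$ in $L^p$. Since $0\le\id-f\le\delta^2w^2$, replacing $f$ with $\id$ then costs at most $C\delta^2$. The left side of~\eqref{lin} therefore has $L^p$ norm at most $C\delta^{5/4}$, for each $t$.

By Markov's inequality it exceeds $eC\delta^{5/4}$ with probability at most $e^{-p}$. Take a union bound over a grid of mesh $\delta^2$ covering $[0,e^{p/2}]$. The estimate extends between grid points, because $\mu_t\id-t$ is non-increasing and the other two terms of~\eqref{lin} are $C$-Lipschitz.

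For $N=\infty$ one has $\mu_t{\cal V}\le C$ and $M_t^f=0$, and the same estimates hold deterministically for all $t$.
\qed\end{proof}

\section{A Finite-Dimensional Picture}\label{secODE}
Let $\ell=\hat h(0)/(2\|h\|_{L^1})>0$. Consider the following equation for $S=(q,x,y_1,\ldots,y_n)$:
\begin{equation}\label{ode}
\dot q=x+\sum_{j=1}^nZ_j(y_j),\qquad\dot x=-q,\qquad\dot y_j=-f_j(q)-\gamma_jy_j.
\end{equation}
It is called {\em admissible} if $\gamma_j\ge0$, the $f_j$ are smooth, Lipschitz and non-decreasing, and the $Z_j$ are smooth with $c_j/(1+\ell)\le Z_j'\le c_j$ for some $c_j>0$. Its flow is denoted by $(\Phi_s)$.

\begin{proposition}\label{propred}
Let~\eqref{ode} be admissible and let $\rho,T_0,\theta>0$. There exist a star network with leaves $0,\ldots,n$ and a locally stable equilibrium, an affine function $S(t)$ of $(m_k(t))$, and a continuous family of initial conditions $\nu^{S_0}$, $|S_0|\le\rho$, with the following property. Persistently from every initial condition close enough to $\nu^{S_0}$, one has $|S(0)-S_0|\le\theta$ and
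\[
\sup_{s\le t}|S(s)|\le\rho\quad\Longrightarrow\quad\sup_{0\le s\le T_0}|S(t+s)-\Phi_s(S(t))|\le\theta.
\]
Moreover $m_\emptyset(t)-Kx(t)$ is constant.
\end{proposition}

Classes $\emptyset,0,\ldots,n$ will be slow, and will integrate their loss signal. Classes $0',\ldots,n'$ will be fast, and will follow their signal almost instantaneously. On leaf $0$, the fast class reacts to the root and the slow class then cancels this reaction, so that the leaf responds to the derivative of the load of the root. Together with class $\emptyset$, it forms the oscillator $(q,x)$.

\begin{proof}
Fix $\rho'$ such that $|\Phi_s(S)|\le\rho'-2$ for $|S|\le\rho$ and $0\le s\le T_0$. Two large parameters $\Gamma,\bar z$ and two small parameters $\lambda,\delta$ will be chosen, in this order. Constants may depend on~\eqref{ode}, $\rho'$ and $\Gamma$, but not on $\bar z,\lambda,\delta$.

\smallskip\noindent{\em Step 1: an ideal network.}
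Attach a real variable $\zeta_k$ to each class, and set
\[
z_\emptyset=\sum_k\zeta_k,\qquad z_j=\zeta_j+\zeta_{j'},\qquad
S=\Bigl(\frac{\zeta_0}\Gamma,\ \zeta_\emptyset,\ \frac{\zeta_1}{c_1},\ldots,\frac{\zeta_n}{c_n}\Bigr).
\]
Define the signals, for $1\le j\le n$, by
\begin{equation}\label{signals}
\begin{gathered}
v_\emptyset=\Gamma z_\emptyset,\qquad v_0=\Gamma z_0,\qquad v_{0'}=\Gamma^2z_\emptyset,\\
v_j=c_jf_j(\Gamma z_\emptyset)+c_j\gamma_jZ_j^{-1}(z_j),\qquad v_{j'}=c_jZ_j^{-1}(z_j)-z_j.
\end{gathered}
\end{equation}
Each is a sum of non-decreasing Lipschitz functions of the variables $z$ on the route of the class. For $j\ge1$ the slope of $v_{j'}$ lies in $[0,\ell]$.

Suppose that $\dot\zeta_k=-v_k$ for slow classes and $\zeta_k=-v_k$ for fast classes. The latter equations determine the fast variables as Lipschitz functions $\zeta_{j'}^\circ(S)$. Indeed, with $Q=\Gamma z_\emptyset$ and $\Sigma=x+\sum_jZ_j(y_j)$, they give
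\[
z_j=Z_j(y_j)\quad(j\ge1),\qquad z_0=\Gamma(q-Q)=\frac Q\Gamma-\Sigma,\qquad Q=\frac{\Gamma^2q+\Gamma\Sigma}{1+\Gamma^2}.
\]
The slow equations become
\begin{equation}\label{odeG}
\dot q=\Sigma-Q/\Gamma,\qquad\dot x=-Q,\qquad\dot y_j=-f_j(Q)-\gamma_jy_j.
\end{equation}
As $\Gamma\to\infty$, this vector field converges to that of~\eqref{ode}, uniformly on $|S|\le\rho'$.

\smallskip\noindent{\em Step 2: the stochastic network.}
Let $(\lambda_k,g_k)=(\lambda,1)$ for slow classes and $(\lambda_k,g_k)=(1/\lambda,1/(\lambda\hat h(0)))$ for fast classes. Set
\[
a=\frac K\delta,\qquad\zeta_k(t)=\frac1K\Bigl(m_k(t)-\frac a{\lambda_k}\mu_*\id\Bigr),\qquad
\beta_k=\frac{\lambda_k^2}a\,(1+\delta g_kv_k).
\]
Each $z_j$ then differs from the load $u_j$ by a constant. In the definition of $\beta_k$, the signal~\eqref{signals} is evaluated at $\psi_j(z_j)$ instead of $z_j$, for every node $j$. Here $\psi_j$ is any smooth, Lipschitz, non-decreasing function with
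\begin{equation}\label{cut}
|\psi_j|\le\bar z+1,\qquad|\psi_j(z)-z|\le\lambda\quad\text{for }|z|\le\bar z.
\end{equation}
Thus $|g_kv_k|\le\bar v$ for some $\bar v\ge1$ independent of $\delta$, and for small $\delta$ this defines a star network.

If $W$ is a class $k$ throughput, the normalized process $(\lambda_k/a)W(t/\lambda_k)$ is of the type studied in Proposition~\ref{proplin}, with $b=\delta g_kv_k$. Initial laws are described in these normalized units, which amounts to taking $\sigma_k=\lambda_k^2/(8a^2)$.

Fix a bounded function $\varphi$ with $\mu_*\varphi=0$ and $\mu_*(\varphi\,\id)=1$. Let $\zeta_k^0$ be the slow variables corresponding to $S_0$. Define $\nu_k^{S_0}=(1+\lambda\delta\zeta_k^0\varphi)\mu_*$ for slow classes and $\nu_k^{S_0}=\mu_*$ for fast classes. Assume that $\|\nu_k-\nu_k^{S_0}\|<\lambda^2\delta$ for all $k$, and put
\[
\iota_k(t)=\frac{(\nu_k-\mu_*)P_{\lambda_kt}\,\id}{\lambda_k\delta}.
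\]
By Lemma~\ref{lemerg}(c), $\iota_k=O(\lambda)$ for fast classes. For slow classes, $\iota_k=O(1)$, $\dot\iota_k=O(\lambda)$ and $\iota_k(0)=\zeta_k^0+O(\lambda)$.

The error that Proposition~\ref{proplin} leaves in $\zeta_k$ is $C(\bar v\delta)^{5/4}/(\lambda_k\delta)$. Choose $\delta$ so that it is at most $\lambda$. Then, persistently, $\zeta_k=\tilde\zeta_k+O(\lambda)$, where $\tilde\zeta_k$ is the continuous function
\[
\tilde\zeta_k(t)=\begin{cases}\iota_k(t)-\int_0^th(\lambda(t-s))v_k(s)\,ds&\text{for slow classes},\\[1mm]
-(h_\lambda*v_k)(t)&\text{for fast classes}.\end{cases}
\]
The kernel $h_\lambda(t)=h(t/\lambda)/(\lambda\hat h(0))$ has integral $1$ and $L^1$ norm $1/(2\ell)$.

\smallskip\noindent{\em Step 3: comparison.}
Define $\tilde S$ and $\tilde z$ from $\tilde\zeta$. Let $\tau$ be the first time at which $|\tilde S|\ge\rho'$ or $\max_j|\tilde z_j|\ge\bar z-1$. Before $\tau$, the signals are given by~\eqref{signals} at $\tilde z$, up to $O(\lambda)$. Hence the differences $\Delta_j=\tilde\zeta_{j'}-\zeta_{j'}^\circ(\tilde S)$ satisfy
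\[
\Delta_j=-h_\lambda*(\ell_j\Delta_j)+e_j\quad(j\ge1),\qquad
\Delta_0=-\Gamma^2h_\lambda*\sum_{j=0}^n\Delta_j+e_0,
\]
where $0\le\ell_j(t)\le\ell$ and $e_j=h_\lambda*\zeta_{j'}^\circ(\tilde S)-\zeta_{j'}^\circ(\tilde S)+O(\lambda)$.

In the first equation, the operator acting on $\Delta_j$ has norm at most $1/2$. The second is solved for $\Delta_0$ by Corollary~\ref{corinv}(a), with a measure whose total variation does not depend on $\lambda$. Consequently
\begin{equation}\label{fast}
\|\Delta\|\le C\|e\|
\end{equation}
for two norms: the supremum on $[0,\tau]$, and the supremum of the $L^1$ norms on subintervals of $[0,\tau]$ of length at most $1$.

In the first norm $e$ is bounded, so $|\tilde z_j|\le C$ up to time $\tau$. Choose $\bar z>C+1$. Then $\tau$ is the first time at which $|\tilde S|=\rho'$.

For slow classes $\iota_k-\tilde\zeta_k$ is bounded before $\tau$, and Corollary~\ref{corinv}(b) gives $d\tilde\zeta_k/dt=-v_k+O(\lambda)$. In particular $\tilde S$ is $C$-Lipschitz, which implies $|e(t)|\le C(\lambda+e^{-\kappa t/\lambda})$. By~\eqref{fast}, $\Delta=O(\lambda)$ in the second norm. Thus, before $\tau$, $\tilde S$ solves~\eqref{odeG} with an error whose $L^1$ norm on each unit interval is $O(\lambda)$.

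Suppose that $|S|\le\rho$ on $[0,t]$, so that $t<\tau$. Take $\Gamma$ large and then $\lambda$ small. By Gronwall's lemma for the Lipschitz field~\eqref{ode}, $\tilde S(t+s)$ is within $\min(\theta,1)/2$ of $\Phi_s(S(t))$ for $s\le\min(T_0,\tau-t)$. The choice of $\rho'$ forces $\tau>t+T_0$, and the announced estimate follows.

\smallskip\noindent{\em Step 4: local stability.}
First take every $\psi_j$ to be $1$-Lipschitz and equal to the identity on $[-\bar z,\bar z]$, and let $z^*$ be the value of $z$ at equilibrium. Compose $\psi_j$ on the right with a smooth, Lipschitz, non-decreasing function that is within $\lambda$ of the identity and equals $z_j^*$ near $z_j^*$. Condition~\eqref{cut} still holds. The equilibrium is unchanged, and the loss rates are now constant near the equilibrium loads.

Consider independent connections with these constant loss rates, started close to equilibrium. By Lemma~\ref{lemerg}(c), their laws converge exponentially fast and their mean loads never leave the region where the loss rates are constant. They therefore form the mean-field solution.
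\qed\end{proof}

Flat pieces in the loss rates are used only in Step~4. Since Step~3 tolerates errors $O(\lambda)$ in the signals, every conclusion other than local stability also holds with loss rates strictly increasing in each load of the route.

\section{The Star with Three Nodes}\label{secThree}

\subsection*{A slowly modulated oscillator}
The construction is described for all $n\ge1$, since it is used again in Section~\ref{secStar}. Let $U_j$ be smooth functions with $0<\sup U_j''\le(1+\ell)\inf U_j''$, and let $F_j$ be smooth and Lipschitz. For $\varepsilon,\alpha>0$, consider
\begin{equation}\label{osc}
\begin{gathered}
\dot q=x+\varepsilon\sum_{j=1}^nU_j'(y_j),\qquad\dot x=-q,\\
\dot y_1=-q+\alpha\bigl(F_1(q)-y_1\bigr),\qquad\dot y_j=-q+\alpha\varepsilon F_j(q)\quad(j\ge2).
\end{gathered}
\end{equation}
For small $\alpha$ this is an admissible equation. Set $\eta_j=y_j-x$ and
\[
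U(x)=\frac{x^2}2+\varepsilon\sum_jU_j(x+\eta_j),\qquad E=\frac{q^2}2+U(x),\qquad I=(E,\eta_1,\ldots,\eta_n).
\]
Then
\begin{equation}\label{slow}
\dot\eta_1=\alpha\bigl(F_1(q)-y_1\bigr),\qquad\dot\eta_j=\alpha\varepsilon F_j(q)\quad(j\ge2),\qquad
\dot E=\varepsilon\sum_jU_j'(y_j)\,\dot\eta_j.
\end{equation}
For $\alpha=0$ the vector $I$ is constant and, if $E>\min U$, the variable $x$ oscillates periodically in the strictly convex potential $U$. Average~\eqref{slow} over this motion and use the time $\tau=\alpha t$. This defines the {\em averaged flow} $(\bar\Phi_\tau)$ on the region $E>\min U$.

\begin{lemma}\label{lemtrap}
Fix $\varepsilon$, and let ${\cal K}$ be a compact subset of this region that $\bar\Phi_\tau$ maps into its interior for all $\tau>0$. Let $\tau_0,\theta>0$. For every small enough $\alpha$, the network of Proposition~\ref{propred} can be chosen so that, persistently from every initial condition close enough to some $\nu^{S_0}$ with $I(S_0)\in{\cal K}$:
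\begin{enumerate}
\item[(a)] the vector $I(t)=I(S(t))$ is within $\theta$ of ${\cal K}$;
\item[(b)] $|I(t+\tau/\alpha)-\bar\Phi_\tau(I(t))|\le\theta$ for $0\le\tau\le\tau_0$;
\item[(c)] on $[t,t+7]$, $S$ is within $\theta$ of the solution of~\eqref{osc} with $\alpha=0$ started at $S(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Decrease $\theta$ so that $\bar\Phi$ is defined up to time $\tau_0$ on the closed $\theta$-neighborhood ${\cal K}_\theta$ of ${\cal K}$. Choose $\rho$ with $|S|\le\rho$ whenever $I(S)\in{\cal K}_\theta$. The averaging theorem for systems with one fast phase~\cite[\S52]{Arnold} states that
\[
I(\Phi_{\tau/\alpha}(S))-\bar\Phi_\tau(I(S))=O(\alpha),
\]
uniformly for $\tau\le\tau_0$ and $I(S)\in{\cal K}_\theta$. Take $\alpha$ small, and apply Proposition~\ref{propred} with $T_0=\tau_0/\alpha$ and a small enough error. Then (b) and (c) hold, with any prescribed $\theta'$ in place of $\theta$, at every time $t$ such that (a) holds on $[0,t]$.

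Let ${\cal K}'$ be a compact neighborhood of ${\cal K}$ such that $\bar\Phi_{\tau_0}({\cal K}')$ lies in the interior of ${\cal K}$ and $\bar\Phi_\tau({\cal K}')\subset{\cal K}_{\theta/2}$ for $\tau\le\tau_0$. One may assume that $I(0)\in{\cal K}'$. For small $\theta'$, induction on $i$ shows that $I(iT_0)\in{\cal K}'$ and that (a) holds on $[0,iT_0]$.
\qed\end{proof}

\subsection*{Sustaining the oscillation}
Leaf $1$ is now used to stabilize the energies $E_i=i^2/2$, $1\le i\le M$. For large $L$, the function $U_1$ can be chosen equal to $y^3/3$ on $|y-L|\le M+2$, since the second derivative $2y$ has a small relative variation there. By Hermite interpolation, choose a polynomial $B$ with
\[
B(0)=0,\qquad B(E_i)=3LE_i,\qquad B'(E_i)=L,\qquad B''(E_i)=0.
\]
The function $R(E)=B(E)-3EB'(E)$ then satisfies $R(E_i)=0$ and $R'(E_i)=-2L$.

Let $\langle\cdot\rangle$ be the uniform average on the circle $q^2+x^2=2E$. One has
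\[
\langle q^{2l}\rangle=\binom{2l}l\Bigl(\frac E2\Bigr)^l,\qquad\langle x^2q^{2l}\rangle=\frac E{l+1}\langle q^{2l}\rangle.
\]
Hence there is an even polynomial $F_1$ with $\langle F_1(q)\rangle=B'(E)$, and it satisfies $\langle x^2F_1(q)\rangle=B(E)$. Modify it outside $|q|\le M+2$ to make it Lipschitz. Put $D=\eta_1-B'(E)$.

\begin{lemma}\label{lembox}
Fix $U_j$ and $F_j$ for $j\ge2$. There are constants $C_1,C_2$ such that, for small $\varepsilon$, $1\le i\le M$ and $|\eta_2|,\ldots,|\eta_n|\le1$, the $(E,\eta_1)$-component of the averaged field points strictly inward on the boundary of
\[
{\cal K}_i=\{(E,\eta_1):\ |D|\le C_1\varepsilon,\ |E-E_i|\le C_2\varepsilon\}.
\]
\end{lemma}
\begin{proof}
On a fixed small neighborhood of $(E_i,L)$, averages over the periodic motion differ from $\langle\cdot\rangle$ by $O(\varepsilon)$. Since $\langle x^2\rangle=E$ and terms odd in $x$ have zero average,
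\[
\bigl\langle(x+\eta_1)^2(F_1(q)-x-\eta_1)\bigr\rangle=B+\eta_1^2B'-\eta_1^3-3E\eta_1=R(E)-(3E+\eta_1^2)D.
\]
The terms $j\ge2$ contribute $O(\varepsilon^2)$ to $dE/d\tau$. Therefore
\[
\frac{dD}{d\tau}=-D+O(\varepsilon),\qquad\frac{dE}{d\tau}=\varepsilon\bigl[R(E)+O(|D|+\varepsilon)\bigr].
\]
Choose $C_1$ large, then $C_2$ large, and use $R'(E_i)<0$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{th3}]
Take $n=1$, so that there are three nodes and $K=5$. Apply Lemma~\ref{lemtrap} to the union of the sets ${\cal K}_i$, with $\tau_0=1$ and $\theta$ small. Let $O_i$ be a small neighborhood of some $\nu^{S_0}$ with $I(S_0)=(E_i,L)$. By (a) and (b), $I(t)$ stays within $\theta$ of ${\cal K}_i$. If $\varepsilon$ and $\theta$ are small, (c) shows that on $[t,t+7]$ the pair $(q,x)$ is within $1/10$ of a rotation of period $2\pi$ on the circle of radius $i$. As $m_\emptyset-5x$ is constant, the theorem follows.
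\qed\end{proof}

For $n=1$, the Jacobian matrix of~\eqref{ode} has characteristic polynomial $s^3+\gamma_1s^2+(1+Z_1'f_1')s+\gamma_1$. In the example above, its roots have negative real parts at every point, so no linearization reveals the oscillations. This phenomenon is known from counterexamples to the Kalman and Markus--Yamabe conjectures, see Bernat and Llibre~\cite{BL} and, in dimension three, Casta\~neda and Rebollo-Perdomo~\cite{CR}.

\subsection*{The mixing time}
\begin{proof}[of Corollary~\ref{cormix}]
Start the network from a point of $O_1$ and from a point of $O_2$, and let $t=e^{cN}$. By Theorem~\ref{th3}, the two laws of the trajectory on $[t,t+7]$ are at distance at least $1-2e^{-cN}$. By the Markov property, so are the two laws at time $t$. This proves the lower bound.

For the upper bound, Lemma~\ref{lemerg}(a) shows that, from any state, the throughputs at time $1$ have a sum at most $CN$ with probability at least $1/2$. The joint density of the subsequent jump times is bounded below by a product over the connections, obtained by using $\beta_-$ in the jump rates and $\beta_+$ in the probabilities of not jumping. The proof of Lemma~\ref{lemerg}(b) uses only these factors. From a state $(w_i)$, the law after a fixed time therefore dominates $\prod_iC^{-1}e^{-Cw_i}$ times Lebesgue measure on a fixed product of intervals. Doeblin's condition thus holds with a constant $e^{-CN}$, at a time independent of $N$.
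\qed\end{proof}

\section{General Star Topologies}\label{secStar}
The leaves interact only through one real number, the load of the root. The oscillation allows this number to carry many signals. Each variable $\eta_l$ deforms the potential $U$ near several positions, and leaf $j$ is tuned to read the deformation at the $j$th position.

The idea that oscillations in a common medium can create arbitrary couplings appears in Hoppensteadt and Izhikevich~\cite{HI}. The first step below is the usual approximation of a vector field by an additive network, see Funahashi and Nakamura~\cite{FN}. The theorem itself is in the spirit of Smale's construction for competing species~\cite{Smale}.

\subsection*{Simulation of a vector field}
\begin{proof}[of Theorem~\ref{thuniv}]
{\em Step 1: an additive field.}
Let $\theta_1$ be small. By density of trigonometric polynomials, $V$ is within $\theta_1$, on $|\xi|\le2$, of a field
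\[
\sum_{l=2}^n\mathbf b_l\,g_l(\mathbf a_l\cdot\xi),
\]
where the $g_l$ are smooth and $\mathbf a_l,\mathbf b_l\in\R^d$. After adding zero terms and rescaling the arguments of the $g_l$, one may assume that the $\mathbf a_l$ span $\R^d$ and that $|\mathbf a_l|\le\varrho/4$, where $\varrho=1/(10n)$.

Let $A$ be the matrix with rows $\mathbf a_l$. Write $\eta=(\eta_2,\ldots,\eta_n)$ uniquely as $A\xi+\eta^\perp$, with $\eta^\perp$ orthogonal to the range of $A$. The field
\[
G(\eta)=A\sum_l\mathbf b_l\,g_l(\eta_l)-\eta^\perp
\]
has coordinates of the form $G_j(\eta)=\sum_lG_{jl}(\eta_l)$, with smooth $G_{jl}$.

For small $\theta_2$, the set ${\cal D}=\{|\xi|\le1,\ |\eta^\perp|\le\theta_2\}$ lies in the interior of the cube $\max_l|\eta_l|\le\varrho$. Moreover, every field uniformly close enough to $G$ on this cube has the following two properties:
\begin{itemize}
\item near ${\cal D}$, its $\xi$-component is within $3\theta_1$ of $V(\xi)$;
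\item it points strictly inward on the boundary of ${\cal D}$.
\end{itemize}

\noindent{\em Step 2: the leaves.}
Choose points $x_2,\ldots,x_n$ such that the intervals $[x_j-2\varrho,x_j+2\varrho]$ are disjoint and contained in $(1/2,1)$. For $l\ge2$, let $\tilde U_l$ be smooth and supported in $(1/2,1)$, with
\[
\tilde U_l(x_j+s)=-2\pi\,G_{jl}(s),\qquad|s|\le2\varrho,\quad2\le j\le n.
\]
Put $U_l(y)=\Lambda y^2/2+\tilde U_l(y)$, where $\Lambda$ is large enough for the condition on $U_l''$ to hold. Take $U_1$ and $F_1$ as in Section~\ref{secThree} with $M=1$, so that $E_1=1/2$.

For $j\ge2$, let $\chi_j$ be a smooth even function. On $\R_+$, it is the sum of a probability density supported very close to $x_j$ and of a function supported in $(1/8,1/4)$. The latter is chosen so that
\[
\int\chi_j(x)\,dx=\int x^2\chi_j(x)\,dx=0.
\]
Thus $\chi_j$ is orthogonal to all polynomials of degree at most three. These include the quadratic part of $U_l(x+\eta_l)$ and, for $\eta_1$ close to $L$, the restriction of $U_1(x+\eta_1)$ to $[-1,1]$. On the cube, only the part of $\chi_j$ near $x_j$ meets the support of $\tilde U_l(\cdot+\eta_l)$. Hence
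\[
\tilde G_j(\eta)=-\frac1{2\pi}\sum_{l=1}^n\int\chi_j(x)\,U_l(x+\eta_l)\,dx
\]
does not depend on $\eta_1$, and can be made arbitrarily close to $G_j(\eta)$, uniformly on the cube.

Define $\Psi_j$ on $[0,1/2]$ by
\[
\Psi_j\Bigl(\frac{1-x^2}2\Bigr)=\int_{|x|}^1s\,\chi_j(s)\,ds,
\]
and extend it by constants on both sides. It is smooth, it vanishes near $0$, and $\Psi_j'((1-x^2)/2)=\chi_j(x)$. Finally, let $F_j(q)=|q|\,\Psi_j(q^2/2)/2$, which is smooth and Lipschitz.

\smallskip\noindent{\em Step 3: the averaged field.}
Let $(E,\eta_1)$ be within $O(\varepsilon)$ of $(1/2,L)$, and let $\eta$ be in the cube. When $\alpha=0$, each position $x$ with $U(x)<E$ is visited twice per period, at speed $|q|$. By Taylor's formula,
\begin{align*}
\oint F_j(q)\,dt&=\int\Psi_j(E-U(x))\,dx\\
&=\int x^2\chi_j\,dx+\int\chi_j(x)\Bigl[E-\frac12-\varepsilon\sum_lU_l(x+\eta_l)\Bigr]dx+O(\varepsilon^2)\\
&=2\pi\varepsilon\,\tilde G_j(\eta)+O(\varepsilon^2).
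\end{align*}
The period is $2\pi+O(\varepsilon)$. By~\eqref{slow}, the averaged equation for $\eta$ is therefore
\begin{equation}\label{aveta}
\frac{d\eta}{d\tau}=\varepsilon^2\bigl[\tilde G(\eta)+O(\varepsilon)\bigr].
\end{equation}
For small $\varepsilon$, Step~1 and Lemma~\ref{lembox} show that the averaged field points strictly into ${\cal K}={\cal K}_1\times{\cal D}$.

Apply Lemma~\ref{lemtrap} with $\tau_0=\varepsilon^{-2}$ and a small enough error, and set $T=\tau_0/\alpha$. The coordinate $\xi$ is linear in $S$, hence affine in $(m_k)$. To $\xi_0$ associate the point $S_0$ with $x=0$, $q>0$ and $I=(1/2,L,A\xi_0)$, and let $\nu^{\xi_0}=\nu^{S_0}$. By~\eqref{aveta}, Step~1 and Gronwall's lemma, the $\xi$-component of $\bar\Phi_{s\tau_0}$ is within $C\theta_1$ of $\phi_s$ near ${\cal K}$, for $s\le1$, where $C$ depends only on $V$. Statements (a) and (b) of Lemma~\ref{lemtrap} now give the theorem, provided that $\theta_1$ was chosen small enough.
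\qed\end{proof}

\subsection*{A chaotic network}
\begin{proof}[of Corollary~\ref{corchaos}]
The map
\[
{\cal H}(X,Y)=\bigl(2\cos(\pi X)-Y/100,\ X/100\bigr)
\]
is an orientation-preserving diffeomorphism of the plane, hence smoothly isotopic to the identity. On $[-2,2]^2$ it therefore agrees with the time-one map of a smooth vector field that is $1$-periodic in time and supported in a disc. Suspend this field on a solid torus, embed the torus inside the unit ball of $\R^3$, and extend the result to a field $V$ as in Theorem~\ref{thuniv}. On the square, the return map to the cross-section is ${\cal H}$.

Apply the theorem with a small $\theta$. For a mean-field solution, the average
\[
\bar\xi(s)=\theta^{-1/2}\int_s^{s+\sqrt\theta}\xi(Ts')\,ds'
\]
satisfies $\bar\xi(s)=\xi(Ts)+O(\sqrt\theta)$ and $\bar\xi'=V(\bar\xi)+O(\sqrt\theta)$. It crosses the section transversally, so its successive crossing points $(X_i,Y_i)$ depend continuously on $\xi_0$. If $(X_i,Y_i)\in[-1,1]^2$, the solution makes one more turn in the torus, and the next crossing point is within $1/100$ of ${\cal H}(X_i,Y_i)$.

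Let $\xi_0$ range over the arc $\phi_{-1/2}([-1,1]\times\{0\})$. Suppose that, on a compact subarc, $|Y_i|\le1/2$ and the range of $X_i$ contains $[-0.9,0.9]$. This holds on the whole arc for $i=0$. Then $X_i$ maps a smaller compact subarc exactly onto $s_i\cdot[0.1,0.9]$. Since $2\cos(0.1\pi)>1.9$ and $2\cos(0.9\pi)<-1.9$, the assumption holds for $i+1$ on this subarc.

The nested subarcs have a common point. For the corresponding solution, the crossings of $\xi$ are within $O(\sqrt\theta)$ of those of $\bar\xi$. The corollary follows with $D_{\pm1}=(\pm[0.05,0.95])\times[-1,1]$.
\qed\end{proof}

\end{document}
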